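\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{C\kern-0.1em\ell}
\newcommand{\BC}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\PP}{\mathrm{P}^{\pm}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\ov}{\overline}

\title{Generalized Lipschitz Groups for Arbitrary Sums of Grades:\\ A Classification in Every Dimension and Signature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

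\begin{abstract}
The generalized Lipschitz groups behind the GLGENN architecture stabilize four subspaces of a geometric (Clifford) algebra, obtained by collecting the grades modulo $4$. We determine the stabilizer of every sum of grades, and more generally of every family of orthogonally invariant subspaces, under the adjoint and twisted adjoint representations. The algebra may be real or complex, degenerate or not, and of any dimension. Each stabilizer is the semidirect product of an explicit unipotent group and one of at most $18$ groups, and the number $18$ is attained. The element $e_{123456}$ decides whether the latter group is defined by norm functions or is a small extension of the Lipschitz group. As consequences, in non-degenerate algebras we find the stabilizers of all fixed grades, with two infinite families of exceptions at the middle grades, and all weight-sharing patterns that a group of even and odd multivectors containing the Lipschitz group can impose on a linear layer.
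\end{abstract}

\section{Introduction}

Geometric algebras (GAs) are a convenient source of orthogonally equivariant neural networks. The Clifford group equivariant networks of \citet{cgenn} rest on the fact that the Lipschitz group preserves each grade. \citet{glgenn} replace it by a larger group that preserves the grades only modulo $4$, and obtain the GLGENN architecture, in which weights are shared between grades. Their main theorem (Theorem 3.2 there) describes the stabilizers of these four subspaces in terms of two norm functions.

An algebra with $n$ generators has $2^{n+1}$ sums of grades, and each of them defines a generalization of the Lipschitz group in the same way. The goal of this paper is to determine all of these groups.

The known cases are as follows. For non-degenerate algebras, \citet{inner} and \citet{genspin} treat the sums of residue classes modulo $4$ and the grades $0$ and $n$. They also introduce the stabilizers of the other fixed grades and prove relations between them. To our knowledge, these stabilizers had not been determined in general. For degenerate algebras, the sums of residue classes are treated by \citet{some,degen,latest}; the last of these papers also finds the Lie algebras of the GLGENN groups. Apart from the extreme grades, these descriptions use the fact that the subspace is cut out by the grade involution and reversion. For a general sum of grades this is false, and we show that norm functions then cannot describe the group in general.

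Related questions arise in quantum control. \citet{oz} use Dynkin's work on maximal subalgebras to classify the closed groups between a compact spin group and the unitary group of one half-spin module. Lie algebras generated by Pauli strings are known to be either of free-fermionic type or sums of large classical algebras \citep{pauli,cuypers,ghz}. On the level of Lie algebras, and for non-degenerate forms, our dichotomy is an instance of this phenomenon. We give a short direct proof of it. We then decide which group belongs to which subspace, find all its components, and pass to degenerate forms.

Our contributions are the following.
\begin{itemize}
\item \textbf{All stabilizers.} Theorem \ref{main} extends the main theorem of \citet{glgenn} from four subspaces to all families of orthogonally invariant subspaces, with no restriction on dimension or signature.
\item \textbf{A sharp finite list.} A non-degenerate algebra with $n\ge9$ has exactly $13$, $17$, $11$, or $18$ such groups, for $n\equiv0,1,2,3 \pmod 4$ respectively (Theorem \ref{count}).
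\item \textbf{Fixed grades and weight sharing.} For non-degenerate algebras we determine the stabilizer of each grade (Theorem \ref{fixed}) and the possible equivariant linear layers (Theorem \ref{layers}).
\end{itemize}

Section \ref{sec:bg} fixes notation, Section \ref{sec:res} states the classification, and Section \ref{sec:meth} applies it to layers. The proofs for Section \ref{sec:res} are in the appendix.

\section{Theoretical Background}\label{sec:bg}

\subsection{Geometric (Clifford) Algebras}

Let $\C=\C_{p,q,r}$ be the GA of a quadratic space $V$ over $\F=\mathbb R$ or $\BC$. Put $m=p+q$ and $n=m+r$. The identity is $e$. The generators $e_1,\dots,e_n$ anticommute, the first $m$ square to $\pm e$, and the other $r$, called \emph{null}, square to $0$. The first $m$ generate $\C_{p,q}$ and the null ones generate the Grassmann algebra $\Lambda_r$. The monomials $e_A$, $A\subseteq\{1,\dots,n\}$, form a basis.

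We write $\C^k$ for the subspace of grade $k$, $\langle\cdot\rangle_k$ for the projection onto it, and $\C^S=\bigoplus_{k\in S}\C^k$. The sum of the grades congruent to $k$ modulo $4$ is $\C^{\ov k}$, and $\C^{\ov{kl}}=\C^{\ov k}\oplus\C^{\ov l}$. The even and odd subspaces are $\C^{(0)}$ and $\C^{(1)}$. The grade involution $\sigma(U)=\widehat U$ and the reversion $\widetilde U$ multiply $\C^k$ by $(-1)^k$ and $(-1)^{k(k-1)/2}$. Their composition is the Clifford conjugation. On the group $\C^\times$ of invertible elements we use the \emph{norm functions} $\psi,\chi$ and a quotient of them:
\begin{equation}\label{norms}
\psi(T)=\widetilde TT,\qquad \chi(T)=\widehat{\widetilde T}T,\qquad \theta(T)=\widehat T^{-1}T=\widehat{\chi(T)}^{\,-1}\psi(T).
\end{equation}

Let $\C^{k|l}$ be the span of the monomials with $k$ non-null and $l$ null generators. A subspace is \emph{bigraded} if it is a sum of some of the $\C^{k|l}$. Every $\C^S$ is bigraded. So is every subspace invariant under the orthogonal group of $V$ (Lemma \ref{bigraded}). For $r=0$, the bigraded subspaces are the $\C^S$.

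\subsection{Twisted Adjoint Representations and Stabilizers}

The adjoint representation $\ad=\rho^0$ and the twisted adjoint representation $\check\ad=\rho^1$ of $\C^\times$ are given by
\[
\rho^\epsilon_T(U)=\sigma^\epsilon(T)\,U\,T^{-1},\qquad \epsilon\in\mathbb Z/2\mathbb Z .
\]
A \emph{family} $\cF$ is a set of pairs $(L,\epsilon)$ with $L$ bigraded. Its \emph{stabilizer} is the closed subgroup
\[
\Gamma(\cF)=\{T\in\C^\times:\ \rho^\epsilon_T(L)\subseteq L\ \text{ for all }(L,\epsilon)\in\cF\}.
\]
The stabilizers of $\C^k$ under $\ad$ and $\check\ad$ are denoted by $\Gamma^k$ and $\check\Gamma^k$, and similarly for $\ov k$ and $\ov{kl}$. Thus $\Gamma^1$ is the Clifford group, $\check\Gamma^1$ is the Lipschitz group, and $\check\Gamma^{\ov1}$ is the group used in GLGENN.

Neural networks use the variant $\tilde\ad_T$, which equals $\ad_T$ on $\C^{(0)}$ and $\check\ad_T$ on $\C^{(1)}$. For a subspace of one parity, as in \citet{glgenn}, this is one of the cases above. For mixed parity we consider $\tilde\ad$ only on the group $\PP\Lambda_r^\times$, where $\PP=\C^{(0)\times}\cup\C^{(1)\times}$. This group is the stabilizer of $\C^{(1)}$ under $\check\ad$, and it preserves $\C^{(0)}$ under $\ad$ \citep[Theorem 6.1]{some}. So its elements that preserve $L$ under $\tilde\ad$ form the stabilizer of the family $\{(L\cap\C^{(0)},0),\,(L\cap\C^{(1)},1),\,(\C^{(1)},1)\}$.

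\section{Theoretical Results}\label{sec:res}

\subsection{Classification of the Stabilizers}

Fix a family $\cF$. Call a pair $(a,d)$ with $0\le a\le m$ and $0\le d\le r$ \emph{admissible} if
\begin{equation}\label{adm}
\C^{\,i+j\,|\,l}\subseteq L\quad\Longrightarrow\quad \C^{\,i+a-j\,|\,l+d}\subseteq L
\end{equation}
for all $(L,\epsilon)\in\cF$ and all integers $i,j,l$ such that
\[
0\le i\le m-a,\qquad 0\le j\le a,\qquad 0\le l\le r-d,\qquad (a+d)(i+j+l+\epsilon)+j\ \text{ is odd}.
\]
This test involves only indices. Put
\[
D=\{a:\ (a,0)\text{ is admissible}\},\qquad \fn=\bigoplus_{(a,d)\text{ admissible},\ d\ge1}\C^{a|d}.
\]

\begin{theorem}\label{main}
For every family $\cF$ in every algebra $\C_{p,q,r}$,
\[
\Gamma(\cF)=G\ltimes\exp(\fn),
\]
where $G=\Gamma(\cF)\cap\C_{p,q}$ has the Lie algebra $\C^D_{p,q}$. If $m=0$, then $G=\F^\times$. If $m\ge1$, then $G$ is as follows.
\begin{enumerate}
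\item[(a)] Suppose $6\in D$. Let $Y=\C^0\oplus\C^m_{p,q}$ if $m\in D$, and $Y=\C^0$ otherwise. Then $D\cap\{1,3,4\}$ appears in Table \ref{tabA}, and
\[
G=\{T\in\C_{p,q}^\times:\ f(T)\in Y\ \text{ for all } f\in\Phi\}.
\]
\item[(b)] Suppose $6\notin D$. Then $D\subseteq\{0,1,2,m-2,m-1,m\}$ and
\[
G=\C_{p,q}\cap(\Gamma_D\cup e_1\Gamma_D),
\]
where $\Gamma_D$ is the group generated by $\exp(\C^D_{p,q}\otimes_\F\BC)$. For $m\ge3$, the set $D$ and the derived algebra $\fs$ of $\C^D_{p,q}\otimes_\F\BC$ appear in Table \ref{tabB}.
\end{enumerate}
\end{theorem}
\begin{proof}
The semidirect product is obtained in Appendix \ref{appA} by contracting the null generators. Parts (a) and (b) are proved in Appendices \ref{appC} and \ref{appD}.
\end{proof}

\begin{table}[ht]
\centering
\caption{The case $6\in D$. The Lie algebra $\fl$ is used in the proof.}\label{tabA}
\smallskip
\begin{tabular}{c|ccccc}
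\toprule
$D\cap\{1,3,4\}$ & $\emptyset$ & $\{1\}$ & $\{3\}$ & $\{4\}$ & $\{1,3,4\}$\\
\midrule
$\Phi$ & $\{\psi,\chi\}$ & $\{\chi\}$ & $\{\psi\}$ & $\{\theta\}$ & $\emptyset$\\
$\fl$ & $\C_{p,q}^{\ov2}$ & $\C_{p,q}^{\ov{12}}$ & $\C_{p,q}^{\ov{23}}$ & $\C_{p,q}^{\ov{02}}$ & $\C_{p,q}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{table}[ht]
\centering
\caption{The case $6\notin D$, $m\ge3$. The set $D$ always contains $0$ and $2$.}\label{tabB}
\smallskip
\begin{tabular}{lll}
\toprule
$D\setminus\{0,2,m\}$ & Restrictions & $\fs$\\
\midrule
$\emptyset$ & none & $\so_m$\\
$\{1\}$ & $m\notin D$ if $m$ is even & $\so_{m+1}$\\
$\{m-1\}$ & $m\ge4$; $m\notin D$ if $m$ is even & $\so_{m+1}$\\
$\{1,m-1\}$ & $m$ is even; $m\in D$ & $\so_{m+2}$\\
$\{m-2\}$ & $m\ge5$ & $\so_m\oplus\so_m$\\
$\{1,m-2,m-1\}$ & $m\ge5$ is odd & $\so_{m+1}\oplus\so_{m+1}$\\
\bottomrule
\end{tabular}
\end{table}

The theorem gives the exact reach of the norm functions: for $m\ge6$, membership in $G$ can be decided from the values of $\psi$ and $\chi$ if and only if $6\in D$. Indeed, both functions equal $e$ on the curve $\exp(s\,e_{123456})$, which passes through $e$ and lies in $G$ only if $6\in D$. The groups in case (a) are those of \citet{inner} and \citet{genspin}. The new content of that case is that no other groups occur.

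\begin{theorem}\label{count}
\begin{enumerate}
\item[(a)] We have $\Gamma(\cF)\subseteq\Gamma(\cF')$ if and only if every pair admissible for $\cF$ is admissible for $\cF'$.
\item[(b)] In a given algebra, the factor $G$ is determined by $D\cap\{1,3,4,6,m-2,m-1,m\}$, and at most $18$ different groups $G$ occur.
\item[(c)] If $r=0$ and $n\ge9$, the number of different groups $\Gamma(\cF)$ is $13$, $17$, $11$, $18$ for $n\equiv0,1,2,3\pmod4$ respectively.
\end{enumerate}
\end{theorem}
\begin{proof}
One has to decide which entries of the two tables are realized. This is done in Appendix \ref{appE}.
\end{proof}

\begin{remark}
No such bound holds for the unipotent factor. Let $m\ge1$, let $h\ge2$ be even, and let $\cF=\{(L,1)\}$, where $L$ is the sum of the grades congruent to $1$ modulo $h$. For the pair $(1,d)$, only $j=1$ matters in \eqref{adm}, and the total grade changes by $d-1$. So $(1,d)$ is admissible if and only if $h$ divides $d-1$. The even periods $h<r$ therefore give pairwise different groups.
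\end{remark}

\subsection{Subspaces of Fixed Grades}

Call a grade $k$ \emph{exceptional} if $n\ge7$ and either
\[
n\equiv3\pmod4,\quad k=\tfrac{n\pm1}2,\qquad\text{or}\qquad n\equiv0\pmod4,\quad k=\tfrac n2 .
\]

\begin{theorem}\label{fixed}
Let $r=0$, $n\ge3$, and $1\le k\le n-1$.
\begin{enumerate}
\item[(a)] If $n$ is odd and $k$ is not exceptional, then $\Gamma^k=\Gamma^1$ and $\check\Gamma^k=\check\Gamma^1$.
\item[(b)] If $n$ is even and $k$ is not exceptional, then $\Gamma^k=\check\Gamma^k$. This group is $\Gamma^1$ if $k$ is odd and $k\ne n/2$. Otherwise it is $\Gamma^2$, which has the Lie algebra $\C^{\{0,2,n\}}$.
\item[(c)] If $k$ is exceptional, the complexified derived algebra of both $\Gamma^k$ and $\check\Gamma^k$ is $\so_{n+1}$ for odd $n$, and $\so_n\oplus\so_n$ for even $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
The set $D$ is computed in Appendix \ref{appE}.
\end{proof}

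\citet[Theorem 3.1]{glgenn} show that $\check\Gamma^{\ov1}=\check\Gamma^1$ for $n\le4$. For $r=0$ the equality is also known when $n=5$ \citep{genspin}. The next theorem gives the exact range in every signature.

\begin{theorem}\label{lip}
In any $\C_{p,q,r}$ the following hold.
\begin{enumerate}
\item[(a)] If $k$ is odd, $k\le p+q-3$, and $k\ne\lfloor n/2\rfloor$, then $\check\Gamma^k$ is the Lipschitz group $\check\Gamma^1$.
\item[(b)] We have $\check\Gamma^{\ov1}=\check\Gamma^1$ if and only if $n\le5$ or $p+q=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
We compare the admissible pairs and apply Theorem \ref{count}(a); see Appendix \ref{appE}.
\end{proof}

\section{Methodology: Weight Sharing in Linear Layers}\label{sec:meth}

\citet{glgenn} propose to save parameters by requiring equivariance under a group larger than the Lipschitz group. For non-degenerate algebras, we can now list every linear layer that this idea produces. It suffices to consider one input channel and one output channel.

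\begin{theorem}\label{layers}
Let $r=0$, and let $H$ be any group with $\check\Gamma^1\subseteq H\subseteq\PP$. There is a set $E\subseteq\{4,6,n-2,n-1,n\}$ of even numbers between $0$ and $n$ with the following property. A linear map $\C\to\C$ commutes with $\tilde\ad_T$ for all $T\in H$ if and only if it has the form $x\mapsto\sum_k\phi_k\langle x\rangle_k$, where
\begin{equation}\label{ties}
\phi_{i+j}=\phi_{i+t-j}\qquad\text{for all } t\in E,\quad 0\le i\le n-t,\quad 0<j<t,\quad j\text{ odd}.
\end{equation}
Conversely, every such set $E$ arises from some $H$.
\end{theorem}
\begin{proof}
An equivariant map commutes with $\OO(p,q)$. It is diagonal in the monomial basis, because it commutes with the sign changes of the generators. Its eigenspaces are sums of grades by Lemma \ref{bigraded}. So it has the stated form, and a map of this form is equivariant if and only if $H$ preserves its eigenspaces.

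For $T\in\PP$, the three actions agree up to sign on each grade. Let $\cF$ consist of all pairs $(\C^S,\epsilon)$ with $\C^S$ invariant under $H$. Then $H\subseteq\Gamma(\cF)$. Since $(\C^0,1)\in\cF$, condition \eqref{adm} with $i=j=0$ shows that $D$ has no odd element. Put $E=D\cap\{4,6,n-2,n-1,n\}$. If $\C^S$ is invariant, the indicator function of $S$ satisfies \eqref{ties}, by the definition of $D$. Conversely, if it satisfies \eqref{ties}, then adding $(\C^S,0)$ to $\cF$ does not change $D\cap\{1,3,4,6,n-2,n-1,n\}$. By Theorem \ref{count}(b), it does not change $\Gamma(\cF)$, so $H$ preserves $\C^S$.

Given $E$, take for $H$ the stabilizer of all $(\C^S,\epsilon)$ such that the indicator function of $S$ satisfies \eqref{ties}. This family contains $(\C^0,1)$, so $H\subseteq\PP$. The Lie algebra of $H$ contains $\C^E$, so $H$ preserves no other sum of grades, by Lemma \ref{lie}.
\end{proof}

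The value $t=4$ gives period $2$ on the grades $1,\dots,n-1$, and $t=6$ gives period $4$ on them. The other three values tie a grade $k$ to grades within distance $2$ of $n-k$. For the GLGENN group and $n\ge6$, the relations are those of $E=\{6\}$, since $D$ consists of $0$ and the grades congruent to $2$ modulo $4$ (Appendix \ref{appE}). The full space of its equivariant linear maps thus has dimension $6$: besides the four weights of GLGENN, the grades $0$ and $n$ may have weights of their own.

\section{Conclusions}

We have determined the stabilizers of all families of orthogonally invariant subspaces of real and complex GAs under $\ad$ and $\check\ad$. In a non-degenerate algebra there are at most $18$ of them, however large the dimension. Weight sharing imposed by a group between $\check\Gamma^1$ and $\PP$ is then built from period $2$, period $4$, and relations between nearly complementary grades. Null generators allow groups that respect any even period. Our results are algebraic, and we have not tested the additional layers in training.

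\appendix

\section*{Brief Summary of Appendix}

Appendix \ref{appA} computes the Lie algebra of a stabilizer and reduces Theorem \ref{main} to complex non-degenerate algebras. Appendix \ref{appB} explains the role of grade $6$. Appendices \ref{appC} and \ref{appD} treat the two cases of the theorem. Appendix \ref{appE} proves Theorems \ref{count}, \ref{fixed}, and \ref{lip}.

\section{Reduction to Non-degenerate Algebras}\label{appA}

The group $\OO(p,q)\times\GL(r,\F)$ acts on $\C$ by automorphisms, the first factor on the non-null generators and the second on the null ones. Over $\BC$, the symbol $\OO(p,q)$ means $\OO(m,\BC)$. These automorphisms preserve each $\C^{k|l}$, include $\sigma$, and commute with $\sigma$. Hence they preserve every $\Gamma(\cF)$.

\begin{lemma}\label{bigraded}
A subspace $L$ invariant under $\OO(p,q)\times\GL(r,\F)$ is bigraded.
\end{lemma}
\begin{proof}
The sign changes of the generators act on different monomials by different characters, so $L$ is spanned by monomials. It is stable under permutations of the null generators. It is also stable under the derivations $[e_ae_b,\cdot\,]$ with $a\neq b$ and $a,b\le m$, which are tangent to $\OO(p,q)$. In a monomial that contains $e_a$ but not $e_b$, such a derivation replaces $e_a$ by $e_b$, up to a non-zero factor. These moves connect all monomials of $\C^{k|l}$.
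\end{proof}

\begin{lemma}\label{lie}
The Lie algebra of $\Gamma(\cF)$ is the sum of the spaces $\C^{a|d}$ over all admissible pairs $(a,d)$.
\end{lemma}
\begin{proof}
The Lie algebra consists of all $X$ such that $\sigma^\epsilon(X)U-UX\in L$ for $U\in L$ and $(L,\epsilon)\in\cF$. It is bigraded by Lemma \ref{bigraded}, so it suffices to test $X=e_A\in\C^{a|d}$ on monomials $U=e_B$.

If $A$ and $B$ share a null index, both products vanish. Otherwise, let $B$ have $j$ non-null indices in $A$, $i$ non-null indices outside $A$, and $l$ null indices. Then
\[
\sigma^\epsilon(e_A)e_B-e_Be_A=\big((-1)^{\epsilon(a+d)}-(-1)^{(a+d)(i+j+l)-j}\big)e_Ae_B,
\]
and $e_Ae_B$ is, up to sign, a monomial in $\C^{\,i+a-j\,|\,l+d}$. This gives \eqref{adm}.
\end{proof}

For degenerate spin groups, a decomposition of the following kind is known \citep{dereli}.

\begin{lemma}\label{levi}
We have $\Gamma(\cF)=G\ltimes\exp(\fn)$, and $G$ is the stabilizer of a family in $\C_{p,q}$ with the same set $D$.
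\end{lemma}
\begin{proof}
Let $\delta_\lambda$ be the endomorphism of $\C$ that multiplies the null generators by $\lambda$ and fixes the others. The map $\delta_0$ is a projection onto $\C_{p,q}$, and its kernel $J$ is a nilpotent ideal. If $T\in\Gamma(\cF)$, then $\delta_\lambda(T)\in\Gamma(\cF)$ for $\lambda\neq0$. Since $\delta_0(T)$ is invertible and $\Gamma(\cF)$ is closed in $\C^\times$, we get $\delta_0(T)\in G$. Therefore $\Gamma(\cF)=G\ltimes(\Gamma(\cF)\cap(e+J))$.

Every element of $e+J$ has the form $\exp X$ with $X\in J$. The condition $\exp(sX)\in\Gamma(\cF)$ is a system of polynomial equations in $s$. If it holds for $s=1$, it holds for all integers $s$, hence for all $s$. Then $X\in\fn$ by Lemma \ref{lie}. Conversely, $\exp(\fn)\subseteq\Gamma(\cF)$.

For $(L,\epsilon)\in\cF$, put $S_l=\{k:\C^{k|l}\subseteq L\}$. If $T\in\C_{p,q}^\times$, $U\in\C_{p,q}$, and $e_B$ is a product of $l$ null generators, then
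\[
\rho^\epsilon_T(Ue_B)=\rho^{\epsilon+l}_{\sigma^l(T)}(U)\,e_B .
\]
Stabilizers are invariant under $\sigma$. So $G$ is the stabilizer of all the pairs $(\C_{p,q}^{S_l},\epsilon+l)$ with $0\le l\le r$. Condition \eqref{adm} for this family is the original condition with $d=0$.
\end{proof}

A real element preserves a real subspace if and only if it preserves the complexification. So it remains to prove parts (a) and (b) of Theorem \ref{main} for $r=0$ and $\F=\BC$.

\section{Links Between Grades}\label{appB}

In Appendices \ref{appB}--\ref{appD}, the algebra $\C$ is complex and non-degenerate, with $m\ge1$ generators and $e_a^2=e$. We write $(S,\epsilon)$ for $(\C^S,\epsilon)$ and put $G=\Gamma(\cF)$ and $\fg=\C^D$. The group $G$ contains the Lipschitz group. So $0\in D$, and $2\in D$ if $m\ge2$.

Let $\omega$ be a multiple of $e_{1\dots m}$ with $\omega^2=e$, and let
\[
K=(\BC e\oplus\BC\omega)^\times\cong\BC^\times\times\BC^\times .
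\]
The element $\omega$ is central for odd $m$, and $\omega T=\widehat T\omega$ for even $m$. The centralizer of $\C^2$ is $\BC e\oplus\BC\omega$, because $e_A$ anticommutes with $e_ae_b$ when $a\in A$ and $b\notin A$.

A \emph{$(t,\epsilon)$-link} is a pair of grades
\begin{equation}\label{link}
i+j\ \sim\ i+t-j,\qquad 0\le i\le m-t,\quad 0\le j\le t,
\end{equation}
where $j$ is odd if $t$ is even, and $i+\epsilon$ is odd if $t$ is odd. Replacing $j$ by $t-j$ shows that this relation is symmetric. By \eqref{adm}, we have $t\in D$ if and only if $S$ is closed under $(t,\epsilon)$-links for each $(S,\epsilon)\in\cF$. Since $\fg$ is a Lie algebra,
\begin{equation}\label{closed}
D\ \text{ is closed under $(t,0)$-links for every } t\in D .
\end{equation}
Call $S$ \emph{periodic} if $k\in S\Leftrightarrow k+4\in S$ for $1\le k\le m-5$.

\begin{lemma}\label{six}
For $m\ge6$, we have $6\in D$ if and only if all the sets in $\cF$ are periodic. If $D$ contains some $t$ with $3\le t\le m-3$, then $6\in D$.
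\end{lemma}
\begin{proof}
The $(6,\epsilon)$-links between different grades are $i+1\sim i+5$ for $0\le i\le m-6$. This proves the first statement.

For the second, note that $m\ge6$, and let $1\le k\le m-5$. Both sides of the rectangle $0\le i\le m-t-2$, $0\le j\le t-2$ have length at least $1$, and $i+j$ ranges from $0$ to $m-4$ on it. So the line $i+j=k$ contains two consecutive lattice points of the rectangle. One of them, say $(i,j)$, satisfies the parity condition in \eqref{link}, and then so does $(i+2,j+2)$. These two points give
\[
k\ \sim\ i+t-j\ \sim\ k+4 .
\]
Hence every set in $\cF$ is periodic.
\end{proof}

\begin{lemma}\label{Klem}
If $m\in D$, then $K=\exp(\C^{\{0,m\}})\subseteq G$. If $m\notin D$, every element of $G\cap K$ is a multiple of $e$ or of $\omega$.
\end{lemma}
\begin{proof}
The first statement is clear. Suppose $z=xe+y\omega\in G$ with $xy\ne0$. Let $(S,\epsilon)\in\cF$, and let $U\in\C^S$ be a monomial. Then $\sigma^\epsilon(\omega)U=\pm U\omega$. If the sign is negative, then
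\[
\rho_z^\epsilon(U)=U(xe-y\omega)z^{-1}=\frac{(x^2+y^2)U-2xy\,U\omega}{x^2-y^2},
\]
so $U\omega\in\C^S$. For either sign, $\sigma^\epsilon(\omega)U-U\omega\in\C^S$. Thus $m\in D$.
\end{proof}

\begin{lemma}\label{bool}
For fixed $T$ and $\epsilon$, the sets $S$ with $\rho_T^\epsilon(\C^S)\subseteq\C^S$ are closed under unions, intersections, and complements.
\end{lemma}
\begin{proof}
Only complements need an argument. The bilinear form $\langle U\sigma^\epsilon(U')\rangle_0$ is non-degenerate, and different grades are orthogonal. It is invariant under $\rho_T^\epsilon$, because $\langle XX'\rangle_0=\langle X'X\rangle_0$.
\end{proof}

\section{Groups Defined by Norm Functions}\label{appC}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Let $6\in D$, so that $m\ge6$. By \eqref{closed}, the set $D$ is periodic. The $(1,0)$-link $3\sim4$ and the $(3,0)$-link $1\sim4$ show that if $D$ contains two of the numbers $1,3,4$, it contains the third. So $D\cap\{1,3,4\}$ appears in Table \ref{tabA}, and $\fg$ agrees with $\fl$ in the grades $1,\dots,m-1$. Put
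\[
H=\{T\in\C^\times: f(T)\in\C^0\text{ for all }f\in\Phi\},\qquad H'=\{T\in\C^\times: f(T)\in K\text{ for all }f\in\Phi\}.
\]
We show that
\begin{equation}\label{chain}
H\subseteq G\subseteq H'\subseteq HK .
\end{equation}
The group $H$ contains the non-zero multiples of $e$ and $\omega$. So \eqref{chain} and Lemma \ref{Klem} give $G=H'$ if $m\in D$, and $G=H$ otherwise, as claimed.

\emph{Step 1: $H\subseteq G$.} Let $(S,\epsilon)\in\cF$. The set $S$ is periodic by Lemma \ref{six}.

Suppose $\Phi=\{\psi,\chi\}$ or $\Phi=\{\theta\}$. For $T\in H$, the element $\theta(T)$ is a scalar by \eqref{norms}, so $T$ is even or odd. Thus $\rho^\epsilon_T=\pm\ad_T$ preserves $\C^0$, $\C^m$, $\C^{(0)}$, and $\C^{(1)}$. In the first case it also commutes with the reversion, so it preserves each $\C^{\ov k}$. In the second case $4\in D$, and the $(4,\epsilon)$-links give $k\in S\Leftrightarrow k+2\in S$ for $1\le k\le m-3$. In both cases $T$ preserves $\C^S$ by Lemma \ref{bool}.

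For the other cases, call a grade \emph{inert} if it is $0$ and $\epsilon=0$, or if it is $m$ and $m+\epsilon$ is odd. The whole group $\C^\times$ acts trivially on an inert grade. If $f(T)$ is a scalar, then $\rho_T^\epsilon$ commutes with the operation shown in the table below. For example, if $\chi(T)=\lambda e$, then $\widehat{\widetilde T}=\lambda T^{-1}$ and $\widetilde T=\lambda\widehat T^{-1}$, so the reverse of $\widehat TUT^{-1}$ is $\widehat T\widetilde UT^{-1}$. The other rows are checked in the same way.
\begin{center}
\begin{tabular}{ccclll}
\toprule
$t$ & $f$ & $\epsilon$ & Operation & Eigenspaces & Some $(t,\epsilon)$-links\\
\midrule
$1$ & $\chi$ & $0$ & Clifford conjugation & $\C^{\ov{03}},\ \C^{\ov{12}}$ & $1\sim2,\ 3\sim4$\\
$1$ & $\chi$ & $1$ & reversion & $\C^{\ov{01}},\ \C^{\ov{23}}$ & $0\sim1,\ 2\sim3,\ 4\sim5$\\
$3$ & $\psi$ & $0$ & reversion & $\C^{\ov{01}},\ \C^{\ov{23}}$ & $1\sim4,\ 2\sim3$\\
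$3$ & $\psi$ & $1$ & Clifford conjugation & $\C^{\ov{03}},\ \C^{\ov{12}}$ & $0\sim3,\ 1\sim2,\ 3\sim4$\\
\bottomrule
\end{tabular}
\end{center}
In each row we also have the link $m-t\sim m$, unless $m$ is inert. Since $m\ge6$, these links and periodicity connect all the non-inert grades of each eigenspace. So if $t\in D$, then $\C^S$ is a sum of eigenspaces up to inert grades. By Lemma \ref{bool}, this settles $\Phi=\{\chi\}$ and $\Phi=\{\psi\}$. If $1,3\in D$, the two rows with the same $\epsilon$ together connect all non-inert grades, and so $G=\C^\times$.

\emph{Step 2: $G\subseteq H'$.} The space $\fl$ is a Lie algebra. We claim that if $m\in D$, then $\omega$ lies in $\fl$ or commutes with $\fl$. This needs a proof only when $m$ is even and $D\cap\{1,3,4\}=\{t\}$ with $t=1$ or $3$. In that case \eqref{closed} gives $m-t\in D$. Hence $m-t\equiv t\pmod4$, so $m\equiv2\pmod 4$ and $\omega\in\fl$.

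It follows that $[\fg,\fg]\subseteq\fl$. Since $\C^2=[\C^2,\C^2]$, every $T\in G$ satisfies $T\C^2T^{-1}\subseteq\fl$. We finish as in \citet{inner}. Let $U\in\C^2$. If $\psi\in\Phi$, the reversion acts as $-1$ on $\fl$, so $\widetilde T^{-1}U\widetilde T=TUT^{-1}$. Thus $\psi(T)$ commutes with $\C^2$ and lies in $K$. For $\chi$ and $\theta$, use the Clifford conjugation and the grade involution in place of the reversion.

\emph{Step 3: $H'\subseteq HK$.} Let $T\in H'$. There is nothing to prove if $\Phi=\emptyset$.

Suppose $\Phi=\{\psi\}$ and $\psi(T)$ is not a scalar. The reversion fixes $\psi(T)$, so it fixes $K$ pointwise. Choose $z\in K$ with $z^2=\psi(T)$. Then $\psi(Tz^{-1})=e$. The case $\Phi=\{\chi\}$ is the same.

Suppose $\Phi=\{\theta\}$. Since $\theta(T)$ commutes with $\C^{(0)}$, the map $\ad_T$ preserves $\C^{(0)}$. For odd $m$, this subalgebra is a full matrix algebra. By the Skolem--Noether theorem, $T=T'z$ with $T'$ even and $z$ centralizing $\C^{(0)}$, so that $z\in K$. For even $m$, the map $\ad_T$ preserves the center $\BC e\oplus\BC\omega$ of $\C^{(0)}$. So $T\omega=\pm\omega T$, and $T$ is even or odd.

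Finally, suppose $\Phi=\{\psi,\chi\}$. Then $\theta(T)\in K$ by \eqref{norms}, so $T=T'z$ with $T'$ even or odd and $z\in K$. The element $\psi(T')$ is even and lies in $K$. For odd $m$ it is a scalar. For even $m$ we make it a scalar by a further factor from $K$, as above, which does not change the parity of $T'$. Then $\chi(T')=\pm\psi(T')$ is a scalar too.
\end{proof}

\section{Small Extensions of the Lipschitz Group}\label{appD}

We use the following standard facts \citep[Lecture 20 and Appendix D]{fh}. The Lie algebra $\C^2$ is $\so_m$. The simple modules of $\C^{(0)}$ are its spin module for odd $m$, and its two half-spin modules for even $m$. The outer automorphism group of a complex semisimple Lie algebra is the symmetry group of the Dynkin diagram, and it permutes the fundamental modules as it permutes the nodes. Consequently, an automorphism of $\so_N$ is inner in each of these situations:
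\begin{enumerate}
\item[(I1)] $N\ge3$ is odd;
\item[(I2)] $N\ge4$ is even, and it fixes the isomorphism classes of both half-spin modules;
\item[(I3)] $N\ge6$ is even, $N\ne8$, and it fixes the class of one half-spin module.
\end{enumerate}
Controlling a normalizer through outer automorphisms is a standard method, also used by \citet{oz}. Here the hypothesis $6\notin D$ excludes triality wherever (I3) is needed.

\begin{proof}[Proof of Theorem \ref{main}(b)]
Let $6\notin D$. By Lemma \ref{six}, we have $D\subseteq\{0,1,2,m-2,m-1,m\}$. The element $e_1$ normalizes $\Gamma_D$, so $M=\Gamma_D\cup e_1\Gamma_D$ is a subgroup of $G$. It contains the non-zero scalars and the elements $e_ae_b=\exp(\frac\pi2e_ae_b)$, $a\neq b$, and hence $\omega$. By Lemma \ref{Klem}, $G\cap K\subseteq M$. To prove $G=M$, it therefore suffices to show that $G\subseteq MK$.

For $m=1$ we have $\C^\times=K$. Let $m=2$. If $1\in D$, then $\Gamma_D=\C^\times$. Otherwise, each $T\in G$ normalizes $\fg=\BC e\oplus\BC\omega$. So $T\omega=\pm\omega T$ and $T\in K\cup e_1K$. From now on $m\ge3$.

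\emph{Step 1: the possible sets $D$.} For $m=3$ there is nothing to prove. In the other cases we use \eqref{closed}.

Let $m\ge5$ be odd. We have the links $m-2\sim m-1$ for $t=1$, and $1\sim m-2$ for $t=m-1$. So if $D$ contains two of $1,m-2,m-1$, it contains the third.

Let $m\ge4$ be even. We have the links $m-1\sim m$ for $t=1$, and $1\sim m$ for $t=m-1$. So if $D$ contains two of $1,m-1,m$, it contains the third. If $m\ge6$, we also use the links $m-3\sim m-2$ for $t=1$, and $3\sim m-2$ for $t=m-1$. As $3$ and $m-3$ are not in $D$, the condition $m-2\in D$ excludes both $1$ and $m-1$. This gives the first two columns of Table \ref{tabB}.

\emph{Step 2: the automorphisms of $\fs=[\fg,\fg]$ induced by $G$.} Let $T\in G$ and $\alpha=\ad_T|_\fs$. If $\Sigma$ is any $\C$-module, then the action of $T$ identifies the $\fs$-module $\Sigma$ with its twist by $\alpha$. We identify $\fs$ and show that $\alpha$ is inner, possibly after replacing $T$ by $e_1T$. In each case below, $\fg$ is the sum of the stated semisimple algebra and a central subspace of $\BC e\oplus\BC\omega$.

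Put $\pi_\pm=\frac12(e\pm\omega)$ and note that $\omega\C^k=\C^{m-k}$. Let $\iota$ be the isomorphism of $\C$ onto the even subalgebra on $m+1$ generators given by $e_a\mapsto\sqrt{-1}\,e_ae_{m+1}$. It maps $\C^{2s-1}\oplus\C^{2s}$ onto the grade $2s$. The cases are labeled by $D\setminus\{0,2,m\}$.

\begin{itemize}
\item $\emptyset$. Here $\fs=\C^2\cong\so_m$. For odd $m$, use (I1). For even $m$, the simple module $\Sigma$ of $\C$ is the sum of the half-spin modules $\pi_\pm\Sigma$. So $\alpha$ permutes their classes. The map $\ad_{e_1}$ exchanges them. Thus we may assume that $\alpha$ fixes both, and (I2) applies.

\item $\{1\}$. By $\iota$, we have $\fs=\C^{\{1,2\}}\cong\so_{m+1}$. For even $m$, use (I1). For odd $m$, the two simple modules of $\C$ are the two half-spin modules of $\fs$, and (I2) applies.

\item $\{m-1\}$. Let $c=1$ for odd $m$ and $c=\sqrt{-1}$ for even $m$. The rule $e_a\mapsto c\,e_a\omega$ defines an endomorphism $\kappa$ of $\C$ that is the identity on $\C^{(0)}$. It maps $\C^{\{1,2\}}$ isomorphically onto $\fs=\C^{\{2,m-1\}}$, so $\fs\cong\so_{m+1}$. For even $m$, use (I1). For odd $m$, the elements $X$ and $\kappa(X)$ act equally on the simple module where $\omega=1$. This is therefore a half-spin module of $\fs$. Since $m-1\in D$, we have $m+1\ne8$, and (I3) applies.

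\item $\{1,m-1\}$. The map $\iota$ takes $\fs=\C^{\{1,2,m-1,m\}}$ to the algebra of the previous case on $m+1$ generators. So $\fs\cong\so_{m+2}$, and the simple module of $\C$ is a half-spin module. Since $m\in D$, we have $m+2\ne8$, and (I3) applies.

\item $\{m-2\}$. Here $\fs=\pi_+\C^2\oplus\pi_-\C^2\cong\so_m\oplus\so_m$. For odd $m$, the elements $\pi_\pm$ are central. So $\alpha$ preserves both ideals, and (I1) applies. For even $m$, the map $\alpha$ permutes the two simple ideals and $\ad_{e_1}$ exchanges them, so we may assume that $\alpha$ preserves both. Over either ideal, the simple module of $\C$ is the sum of a half-spin module and a trivial module. Since $m-2\in D$, we have $m\ne8$, and (I3) applies.

\item $\{1,m-2,m-1\}$. Here $m$ is odd, and $\fs=\pi_+\C^{\{1,2\}}\oplus\pi_-\C^{\{1,2\}}\cong\so_{m+1}\oplus\so_{m+1}$. Again $\alpha$ preserves both ideals. Each ideal has one of the simple modules of $\C$ as a half-spin module. Since $m-1\in D$, we have $m+1\neq8$, and (I3) applies.
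\end{itemize}

\emph{Step 3.} An inner automorphism of $\fs$ has the form $\ad_g$ with $g\in\Gamma_D$. So there is $g\in M$ such that $g^{-1}T$ centralizes $\fs\supseteq\C^2$. Hence $T\in MK$.
\end{proof}

The identifications of $\fs$ in Step 2 do not use the hypothesis $6\notin D$. They also show that $\C^D$ is a Lie algebra for every set $D$ in Table \ref{tabB}.

\section{Counting the Groups and Fixed Grades}\label{appE}

\begin{proof}[Proof of Theorem \ref{count}]
(a) An inclusion of groups gives an inclusion of Lie algebras, and Lemma \ref{lie} applies. Conversely, suppose that every pair admissible for $\cF$ is admissible for $\cF'$. Then $\cF$ and $\cF\cup\cF'$ have the same admissible pairs. By Theorem \ref{main}, $\Gamma(\cF)=\Gamma(\cF\cup\cF')\subseteq\Gamma(\cF')$.

(b) The first assertion is read off from Theorem \ref{main}. For the second, we count the possible sets $D$. If $m\le2$, there are at most two. Table \ref{tabB} allows at most $10$ for odd $m$ and at most $7$ for even $m$.

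Now let $6\in D$. If $\omega\in\fl$, then $m\in D$, because $\exp\fl\subseteq H\subseteq G$ in \eqref{chain}. If $\omega$ neither lies in $\fl$ nor commutes with it, then $m\notin D$ by Step 2 of Appendix \ref{appC}. So a column of Table \ref{tabA} allows two sets only when $\omega\notin\fl$ and $\omega$ commutes with $\fl$. This happens in three columns for odd $m$, in one for $m\equiv0\pmod4$, and in none for $m\equiv2\pmod4$. We get $8$, $6$, and $5$ candidates respectively. The total is at most $18$.

(c) Here $m=n\ge9$, so no set in Table \ref{tabB} contains $6$. We first exclude two candidates.

Let $m\equiv2\pmod4$ and $m-2\in D$. The links for $t=m-2$ with $i=0,2$ give $k\sim m-2-k\sim k+4$ for odd $k\le m-5$, and also $1\sim m-3$. Since $m-3\equiv3\pmod4$, they connect all odd grades. The links for $t=m$ involve only odd grades, so $m\in D$. This excludes $\{0,2,m-2\}$.

Let $m\equiv1\pmod4$ and $1,m-2\in D$. There are no $(m,0)$-links. For $\epsilon=1$, the value $t=m-2$ gives $k\sim m-2-k\sim k+4$ for $0\le k\le m-4$, and the value $t=1$ gives $0\sim1$ and $2\sim3$. Since $0\sim m-2$ and $m-2\equiv3\pmod 4$, all grades are connected. So $m\in D$. This excludes $\{0,1,2,m-2,m-1\}$.

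The numbers of remaining candidates are $6+7$, $8+9$, $5+6$, and $8+10$ for $m\equiv0,1,2,3\pmod4$. We show that each of them occurs. For a candidate $D$, the space $\C^D$ is a Lie algebra. Let $D^*$ be the set of admissible grades of the family $\{(D,0)\}$. The link $2\sim t$ with $i=j=1$, which exists for $0<t<m$, shows that
\[
D\subseteq D^*\subseteq D\cup\{m\}.
\]
This realizes every candidate that contains $m$. It also realizes $\{0,2,m-1\}$ for even $m$, since $\{0,2,m-1,m\}$ is not in Table \ref{tabB}.

For the other candidates, it suffices to add one pair for which the grades in $D$ are admissible and $m$ is not. \citet{genspin} prove that
\[
\check\Gamma^{\ov1},\qquad\check\Gamma^{\ov{01}},\qquad\check\Gamma^{\ov{12}},\qquad\check\Gamma^0
\]
consist of the elements on which $\psi$ and $\chi$, on which $\chi$, on which $\psi$, and on which $\theta$, respectively, take scalar values. Their Lie algebras are therefore $\C^0+\fl$ for the first four columns of Table \ref{tabA}. This covers the case $6\in D$. In the case $6\notin D$, we use
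\begin{itemize}
\item the pair $(\{0,1\},1)$ if $D\subseteq\{0,1,2\}$;
\item the group $\check\Gamma^0$ if $D=\{0,2,m-1\}$ and $m$ is odd;
\item the group $\check\Gamma^{\ov{01}}$ if $m-2\in D$ and $m\equiv0,3\pmod4$;
\item the group $\check\Gamma^{\ov{12}}$ if $D=\{0,2,m-2\}$ and $m\equiv1\pmod4$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
Let $\cF=\{(\C^k,\epsilon)\}$. By \eqref{adm}, we have $t\in D$ if and only if every integer $j$ with
\[
\max(0,k+t-n)\le j\le\min(k,t),\qquad t(k+\epsilon)+j\ \text{ odd},
\]
is equal to $t/2$.

For $t=n$, the interval contains only $j=k$. So for odd $n$ we have $n\in D$ if and only if $\epsilon=0$. For even $n$ we have $n\in D$ if and only if $k$ is even or $k=n/2$.

For $0<t<n$, the interval contains at least two integers, and hence one of the required parity. So $t\in D$ if and only if $t\equiv2\pmod4$ and $t/2$ is the only odd number in the interval. This always holds for $t=2$. For $t\ge6$, it means that $k$ and $n-k$ both lie in $\{t/2,\,t/2+1\}$. That is, $k$ is exceptional, and $t=n-1$ for odd $n$ or $t=n-2$ for even $n$.

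Parts (a) and (b) now follow from Theorem \ref{count}(a). Part (c) follows from the identifications of $\C^{\{2,n-1\}}$ and $\C^{\{2,n-2\}}$ in Appendix \ref{appD}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lip}]
Put $t=a+d$. For an odd subspace and $\epsilon=1$, the parity condition in \eqref{adm} says that $j$ is odd, and the total grade changes by $t-2j$. So for odd $k$, the pair $(a,d)$ is admissible for $(\C^k,1)$ if and only if every odd number in
\[
I=[\max(1,k+t-n),\ \min(a,k)]
\]
equals $t/2$. This holds if $a=0$ or $t=2$. We show that it fails for all other pairs, both for $k=1$ and for $k$ as in part (a).

Let $a\ge1$ and $t\ne2$. If $k+t-n\le1$, then $1\in I$ and the condition fails. This covers $k=1$. Now let $k+t-n\ge2$. If $a<k$, then $I$ has length $n-d-k\ge m-k\ge3$, so it contains two odd numbers. If $a\ge k$, then $k\in I$, so the condition requires $t=2k$. Then $n\ge2k$, and $k\neq\lfloor n/2\rfloor$ gives $n\ge2k+2$. Hence $k-2\in I$, and the condition fails again. Theorem \ref{count}(a) proves part (a).

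A pair is admissible for $(\C^{\ov1},1)$ if and only if $a=0$ or $t\equiv2\pmod4$. Indeed, for such $t$ and odd $j$ the shift $t-2j$ is divisible by $4$, and necessity follows from $i=l=0$, $j=1$. So the two groups in part (b) differ exactly when there is a pair with $a\ge1$, $t\ge6$, and $t\equiv2\pmod4$. Such a pair exists if and only if $m\ge1$ and $n\ge6$.
\end{proof}

\end{document}
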